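# THE IMPLICIT COMPLEMENTARITY PROBLEM: AN ELEMENTARY PROOF OF GLOBAL UNIQUE SOLVABILITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Pang proved that the implicit complementarity problem with a convex mapping $m$ is uniquely solvable for every constant vector, provided that certain matrices built from the subgradients of $m$ are nonsingular and certain auxiliary mappings are norm-coercive. He did so by showing that a mapping $G$, defined through a K-splitting, is a homeomorphism. We give a short proof of both conclusions. It starts from an affine mapping and changes one component at a time, so that each step is a question about a function of one real variable. It uses no invariance of domain, inverse function theorem, covering argument, degree or fixed point theorem. It applies to every P-splitting and needs only part of the nonsingularity assumption.

**Key Words.** Implicit Complementarity, Homeomorphism, Existence and Uniqueness, Row W-Property

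## 1. INTRODUCTION

Let $A$ be a real $n\times n$ matrix, $b\in R^n$ and $m:R^n\to R^n$. The implicit complementarity problem (ICP) asks for a vector $x$ with

$$Ax+b\ge 0,\qquad x\ge m(x),\qquad (Ax+b)^T(x-m(x))=0. \tag{1}$$

With the minimum taken componentwise, (1) is the equation $\min(Ax+b,\;x-m(x))=0$. A constant $m$ gives a linear complementarity problem. For nonsingular $A$, the variable $Ax+b$ turns (1) into a nonlinear complementarity problem.

The main theorem of Pang [10, Theorem 3.9] concerns a convex $m$ and a mapping $G$ whose zeros are the solutions of (1). Under a nonsingularity condition and a coerciveness condition, stated as (4) and (5) below, it asserts that $G$ is a homeomorphism of $R^n$ onto itself. The proof builds on Aganagic [1], Eaves [5], and Megiddo and Kojima [8]. It derives the convexity of an implicitly defined mapping $F$ from a least-element characterization, computes subgradients of $F$, and obtains local injectivity of $G$ by a case analysis. It then invokes invariance of domain and the norm-coerciveness theorem of [9].

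We know of no later proof of this theorem. The local part can be shortened with Clarke's inverse function theorem [2]. That route still ends with the theorem that a proper local homeomorphism of $R^n$ is a global one, whose usual proof lifts paths and homotopies (see [3]). For differentiable $m$, the Gale–Nikaido theorem [7] gives uniqueness, but it is itself a substantial result and leaves existence to be proved.

The proof below needs none of these tools. We write the graph of $G$ as an explicit equation, so that no subgradient of $F$ or $G$ is required. We then reach that equation from an affine one in $n$ steps. Each step rests on the fact that a continuous, locally injective, norm-coercive function from $R$ to $R$ is a bijection.

Several ingredients are borrowed. Treating one variable at a time goes back to Dini's proof of the implicit function theorem (see [4]), and it is the idea behind global inversion under conditions on leading principal minors, as in Fujisawa and Kuh [6]. Condition (W) below and its consequence (7) belong to the theory of the row W-property of Sznajder and Gowda [13]. The averaging of subgradients in Proposition 3.2 and the coerciveness estimates follow [10, Propositions 3.5 and 3.8]. Our contribution is the induction on the components of the minimum, which removes the topological theorems. All these ingredients are proved here in the form needed.

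Section 2 fixes the notation and states Pang's hypotheses. Section 3 contains the proof, first its local part and then its global part.

## 2. PRELIMINARY DISCUSSION

**2.1. Some Basic Facts.** Let $N=\{1,\dots,n\}$. For a matrix $X$ and subsets $\sigma,\tau$ of $N$, we write $X_i$ for row $i$, $X_\sigma$ for the rows in $\sigma$, and $X_{\sigma\tau}$ for the submatrix with rows in $\sigma$ and columns in $\tau$.

The mapping $m$ is *convex* if each component is convex. A *subgradient matrix* of $m$ at $x$ is a matrix $E$ such that $m(z)\ge m(x)+E(z-x)$ for all $z$. These matrices form the set $\partial m(x)$. We use three standard facts about a convex $m:R^n\to R^n$ [11, Theorems 10.1, 23.4 and 24.7]:

- $m$ is continuous;
- each $\partial m(x)$ is nonempty;
- the subgradient matrices at the points of a bounded set form a bounded set.

The defining inequality also shows that $\partial m(x)$ is closed under row-by-row convex combinations, and that $x^\nu\to u$, $E^\nu\in\partial m(x^\nu)$, $E^\nu\to E$ imply $E\in\partial m(u)$.

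A mapping $\Phi$ is *norm-coercive* if $\|\Phi(x)\|\to\infty$ as $\|x\|\to\infty$. Equivalently, preimages of bounded sets are bounded.

**Lemma 2.1.** *Let $\Phi:R^n\to R^n$ be a bijection with closed graph. If $\Phi$ and $\Phi^{-1}$ take bounded sets to bounded sets, then $\Phi$ is a homeomorphism.*

*Proof.* If $x^\nu\to x$, the sequence $\Phi(x^\nu)$ is bounded, and its only possible accumulation point is $\Phi(x)$. So $\Phi$ is continuous. The same argument applies to $\Phi^{-1}$. Q.E.D.

**2.2. The Mapping G and the Hypotheses.** A *P-splitting* is a representation $A=B-C$ in which all principal minors of $B$ are positive. Pang's theorem is stated for *K-splittings*, where the off-diagonal entries of $B$ are also nonpositive. Fix a P-splitting and a vector $b$. For each $x$, let $F(x)$ be the unique solution $v$ of

$$\min(Bv+b-Cx,\;v-m(x))=0,$$

and put $G(x)=x-F(x)$. That $F$ is well defined is the classical theorem of [12]; it is also recovered in the remark after Proposition 3.4. Substituting $v=x-y$ gives

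$$G(x)=y\quad\Longleftrightarrow\quad \min(Ax+b-By,\;x-m(x)-y)=0. \tag{2}$$

In particular, the zeros of $G$ are exactly the solutions of (1).

For $\gamma\subseteq N$ and a matrix $E$, define a mapping $\mathcal L^\gamma$ and matrices $M^\gamma(E)$ and $B^\gamma$ by the following table.

| | $\mathcal L^\gamma_i(x)$ | row $i$ of $M^\gamma(E)$ | row $i$ of $B^\gamma$ |
|---|---|---|---|
| $i\in\gamma$ | $A_ix$ | $A_i$ | $B_i$ |
| $i\notin\gamma$ | $x_i-m_i(x)$ | $I_i-E_i$ | $I_i$ |

Note that $\det B^\gamma=\det B_{\gamma\gamma}>0$, the empty determinant being $1$.

For $\sigma\subseteq N$ with complement $\tau$, set

$$S^\sigma=(B_{\sigma\sigma})^{-1}(B_{\sigma\tau}E_\tau-C_\sigma),$$

a matrix whose rows are indexed by $\sigma$. Given a partition $\alpha_1,\alpha_2,\alpha_3$ of $N$, Pang considers the matrices with rows

$$\begin{cases}
I_i-E_i, & i\in\alpha_1,\\[2pt]
I_i+\sum_{\gamma}\lambda_{i\gamma}S_i^{\alpha_2\cup\gamma}, & i\in\alpha_2,\\[2pt]
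I_i+\sum_{\gamma\ni i}\lambda_{i\gamma}S_i^{\alpha_2\cup\gamma}-\big(1-\sum_{\gamma\ni i}\lambda_{i\gamma}\big)E_i, & i\in\alpha_3.
\end{cases} \tag{3}$$

Here $\gamma$ ranges over the subsets of $\alpha_3$. The weights $\lambda_{i\gamma}$ are nonnegative, with sum $1$ for each $i\in\alpha_2$ and sum at most $1$ for each $i\in\alpha_3$. This is the matrix (11) of [10] written row by row. The weight matrices there are nonnegative with sum at most $I$, hence diagonal, and the restriction $\gamma\ni i$ is that of [10, (8c)].

Pang's hypotheses (14a) and (14b) are as follows.

**(4)** The matrix (3) is nonsingular for every subgradient matrix $E$ of $m$, every partition, and every choice of weights.

**(5)** The mapping $\mathcal L^\gamma$ is norm-coercive for every $\gamma\subseteq N$.

## 3. EXISTENCE AND UNIQUENESS

Throughout this section $m$ is convex. Fix $p,q\in R^n$, and define mappings $H^0,\dots,H^n$ from $R^n$ to $R^n$ by

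$$H^k_i(x)=\begin{cases}\min\big(A_ix+q_i,\;x_i-m_i(x)+p_i\big), & i\le k,\\ A_ix+q_i, & i>k.\end{cases}$$

They are continuous, $H^0$ is affine, and $H^k$ differs from $H^{k-1}$ only in component $k$. By (2), the equation $G(x)=y$ is the equation $H^n(x)=0$ with $p=-y$ and $q=b-By$. We shall show by induction that every $H^k$ is a homeomorphism.

**3.1. Local Properties.** We use (4) only through the following condition, in which the splitting does not appear.

**(W)** For each subgradient matrix $E$ of $m$, the determinants $\det M^\gamma(E)$, $\gamma\subseteq N$, are all positive or all negative.

**Proposition 3.1.** *Condition (4) implies (W). It suffices to assume (4) for partitions in which $\alpha_3$ has one element.*

*Proof.* Fix $E$. For $\sigma\subseteq N$ with complement $\tau$, let $J^\sigma$ be the matrix with rows $I_\sigma+S^\sigma$ on $\sigma$ and $I_\tau-E_\tau$ on $\tau$. Then

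$$B_\sigma J^\sigma=B_{\sigma\sigma}(I_\sigma+S^\sigma)+B_{\sigma\tau}(I_\tau-E_\tau)=B_\sigma-C_\sigma=A_\sigma .$$

Hence $B^\sigma J^\sigma=M^\sigma(E)$, and $\det J^\sigma$ has the sign of $\det M^\sigma(E)$.

Let $k\notin\sigma$ and $t\in[0,1]$. In (3) take $\alpha_2=\sigma$ and $\alpha_3=\{k\}$, with $\lambda_{i\{k\}}=t$ for $i\in\sigma\cup\{k\}$ and $\lambda_{i\emptyset}=1-t$ for $i\in\sigma$. The resulting matrix is

$$(1-t)J^\sigma+tJ^{\sigma\cup\{k\}}. \tag{6}$$

Its determinant vanishes nowhere on $[0,1]$. So $\det J^\sigma$ and $\det J^{\sigma\cup\{k\}}$ are nonzero and have the same sign. Every subset of $N$ is reached from $\emptyset$ by adding one index at a time, and (W) follows. Q.E.D.

**Proposition 3.2.** *Under (W), each $H^k$ is locally injective.*

*Proof.* Let $E$ be a subgradient matrix and $T=\operatorname{diag}(t_1,\dots,t_n)$ with $0\le t_i\le1$. Since the determinant is linear in each row,

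$$\det\big(TA+(I-T)(I-E)\big)=\sum_{\gamma\subseteq N}\ \prod_{i\in\gamma}t_i\prod_{i\notin\gamma}(1-t_i)\,\det M^\gamma(E)\ne0. \tag{7}$$

The sum is nonzero because it is a convex combination of numbers of one strict sign.

Suppose that $H^k(x)=H^k(z)$ and $d=z-x\neq0$. Choose $P\in\partial m(x)$ and $Q\in\partial m(z)$. Then $Pd\le m(z)-m(x)\le Qd$. Hence $m(z)-m(x)=Ed$ for some matrix $E$ each of whose rows $E_i$ is a convex combination of $P_i$ and $Q_i$.

For each $i$, the numbers $A_id$ and $(I_i-E_i)d$ are neither both positive nor both negative. For $i>k$ this holds because $A_id=0$. For $i\le k$ they are the increments of the two arguments of a minimum whose value is unchanged. So some convex combination of the two numbers is zero. This gives a matrix $T$ as above with $\big(TA+(I-T)(I-E)\big)d=0$, and therefore

$$\det\big(TA+(I-T)(I-E)\big)=0. \tag{8}$$

If $H^k$ is injective on no neighborhood of a point $u$, there is a sequence of such pairs $x,z$ tending to $u$. The corresponding $P,Q,E,T$ are bounded, so they converge along a subsequence. The limits of $P$ and $Q$ lie in $\partial m(u)$, and hence so does the limit of $E$. Equation (8) passes to the limit and contradicts (7). Q.E.D.

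**3.2. Global Homeomorphism.** The next lemma replaces both invariance of domain and the norm-coerciveness theorem.

**Lemma 3.3.** *Let $U$ be a homeomorphism of $R^n$ onto $R^n$. Let $V:R^n\to R^n$ be continuous, locally injective and norm-coercive. If $V_i=U_i$ for all $i$ except one index $k$, then $V$ is a homeomorphism of $R^n$ onto $R^n$.*

*Proof.* Since $U$ takes bounded sets to bounded sets, $U^{-1}$ is norm-coercive. Thus $\Psi=V\circ U^{-1}$ is continuous, locally injective and norm-coercive. Also $\Psi_i(y)=y_i$ for $i\ne k$, so $\Psi$ maps each line parallel to the $k$-th axis into itself. On such a line it is a continuous, locally injective function $w:R\to R$ with $|w(s)|\to\infty$ as $|s|\to\infty$.

If $w(s)=w(t)$ with $s<t$, then $w$ has a local extremum in $(s,t)$. This is impossible, since near that point $w$ is continuous and injective, hence strictly monotone. So $w$ is injective, and therefore strictly monotone on $R$. It is unbounded in both directions, so it is onto.

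Thus $\Psi$ is a bijection of each of these lines, and $V$ is a bijection of $R^n$. Being continuous and norm-coercive, $V$ satisfies the remaining hypotheses of Lemma 2.1. Q.E.D.

**Proposition 3.4.** *Under (W) and (5), the mapping $H^n(x)=\min(Ax+q,\;x-m(x)+p)$ is a homeomorphism of $R^n$ onto $R^n$ for all $p,q\in R^n$.*

*Proof.* For each $x$ and $k$ there is a $\gamma$ such that every component of $H^k(x)-\mathcal L^\gamma(x)$ equals $p_i$ or $q_i$. Therefore

$$\|H^k(x)\|\ge\min_{\gamma\subseteq N}\|\mathcal L^\gamma(x)\|-\|p\|-\|q\|,$$

and $H^k$ is norm-coercive by (5). It is locally injective by Proposition 3.2.

The matrix $A=M^N(E)$ is nonsingular by (W), so $H^0$ is a homeomorphism. Now apply Lemma 3.3 with $U=H^{k-1}$ and $V=H^k$ for $k=1,\dots,n$. Q.E.D.

*Remark.* This proposition makes no use of $F$. Apply it with $B$ in place of $A$ and $0$ in place of $m$. Both hypotheses then hold because $\det B^\gamma>0$. So $\min(Bv+q,\;v+p)=0$ has exactly one solution for all $p$ and $q$, which shows that $F$ is well defined.

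We can now prove Pang's theorem.

**Theorem 3.5.** *Let $m$ be convex and let $A=B-C$ be a P-splitting, for instance a K-splitting. Assume (5), and assume either (4) or (W). Then for every $b\in R^n$ the mapping $G$ is a homeomorphism of $R^n$ onto $R^n$, and the ICP (1) has exactly one solution.*

*Proof.* By Proposition 3.1, (W) holds in either case. For each $y$, Proposition 3.4 with $p=-y$ and $q=b-By$ shows that exactly one $x$ satisfies the equation in (2). So $G$ is a bijection, and $G^{-1}(0)$ is the only solution of (1).

The graph of $G$ is closed by (2). For $y=G(x)$, let $\gamma=\{i:(Ax+b-By)_i=0\}$. By (2), $x_i-m_i(x)=y_i$ for $i\notin\gamma$. Hence

$$B^\gamma y=\mathcal L^\gamma(x)+b^\gamma,$$

where $b^\gamma$ agrees with $b$ on $\gamma$ and is zero elsewhere. There are finitely many sets $\gamma$. If $x$ stays in a bounded set, so does $y$, because each $\mathcal L^\gamma$ is continuous and each $B^\gamma$ is nonsingular. If $y$ stays in a bounded set, so does $x$, by (5). Lemma 2.1 completes the proof. Q.E.D.

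Condition (W) is strictly weaker than (4), even for K-splittings satisfying (5). Take $m=0$ and

$$A=\begin{pmatrix}1&2\\-2&1\end{pmatrix},\qquad B=\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix}.$$

The determinants in (W) are $1,1,1,5$, so (W) and (5) hold. In (3) take $\alpha_3=N$, with $\lambda_{1N}=1$ and all other weights zero. The rows are $(B^{-1}A)_1=(0,\,10/3)$ and $(0,\,1)$, so (4) fails.

Finally, (W) says that $A$ is nonsingular and that $(I-E)A^{-1}$ has positive principal minors for every subgradient matrix $E$. Indeed, $\det M^\gamma(E)/\det A$ is the principal minor of that matrix on the complement of $\gamma$. Pang observed that (5) corresponds to the coerciveness condition of Megiddo and Kojima [8, Theorem 3.1]. Condition (W) shows that the other hypothesis is needed only as a P-matrix condition on the associated nonlinear complementarity problem.
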